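\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{The Key Size for Saving All Redundant Transmissions in Share-Based Secretive Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When several users of a broadcast caching network ask for the same file, some coded transmissions can become redundant. In secretive coded caching, where a user must learn nothing about the files it did not ask for, the usual independent keys destroy this redundancy. We ask how much key each of the $K$ users must store so that all redundant transmissions can be omitted, for every demand vector, with zero error and zero leakage. We keep the standard placement of secret shares with parameter $t$, and allow any keys independent of the shares, any linear or nonlinear delivery, and any file length. For two files the answer is exactly $K-1-t$ files of key. For $N$ files it is $K\ln\ln(\Lambda+e)+O(K)$, where $\Lambda$ is the worst-case leakage of delivery without keys, equal to $(K-t-1)/(t+1)$ files when $N\geq K$. We also show that under arbitrary placement, if the library is large enough in terms of $K$, the least cache size for which the rate never exceeds the number of distinct demands is $K\ln\ln K+O(K)$.
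\end{abstract}

\section{Introduction}
A cache lets a user collect data while the network is idle, so that less has to be sent once its request is known. Maddah-Ali and Niesen \cite{MaN} showed that when a server with $N$ files broadcasts to $K$ such users, one coded transmission can serve many of them. Yu, Maddah-Ali and Avestimehr \cite{YMA} observed that when demands repeat, some of these transmissions can be sums of the others. Omitting them gives the optimal average and peak rates under uncoded placement.

Ravindrakumar, Panda, Karamchandani and Prabhakaran \cite{RPKP} added the requirement that a user learn nothing about the other files. In their scheme each secret share of a file is cached by $t$ users, and each transmission is protected by its own key. The keys take up one file of memory per user. Fang, Liu and Kang have since found the end points of the worst-case memory-rate tradeoff \cite{FLK1}, the whole tradeoff for three users \cite{FLK3}, and a constant-factor characterization when the demands are also private \cite{FLK2}. These results concern the worst-case demand.

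Independent keys leave no transmission redundant. Hari Hara Suthan, Chugh and Krishnan \cite{SCK} therefore proposed to remove some of the keys, and so regain part of the saving of \cite{YMA}. They chose which keys to keep by studying when a single share can be decoded by an unintended user. A sum of shares also carries information, however, and their scheme does not have zero leakage (Example \ref{ex:leak} below).

In this work we turn the question around: how much key must be \emph{added} to regain the whole saving with perfect secrecy? Keep the shares of \cite{RPKP}, with $0\leq t\leq K-2$, and let the keys be arbitrary but independent of the shares. Let $\kappa^*$ be the least key size per user, in files, for which every demand vector can be served secretively with exactly as many bits as the delivery of \cite{YMA} would use. Let $\Lambda$ be the worst-case leakage of that delivery when no keys are used; it is computed in (\ref{eq:Lambda}). We prove that
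\begin{gather}
K-1-t\;\leq\;\kappa^*\;\leq\;(K-1)\Lambda, \label{eq:main1}\\
K\big(\ln\ln(\Lambda+e)-10\big)\;\leq\;\kappa^*\;\leq\;K\big(\ln\ln(\Lambda+e)+60\big). \label{eq:main2}
\end{gather}
The two sides of (\ref{eq:main1}) agree when $N=2$. For fixed $t$ and $N\geq K$, (\ref{eq:main2}) gives $\kappa^*\sim K\ln\ln K$. The upper bounds are attained by linear schemes with long files. The lower bounds hold for nonlinear keys and deliveries as well. For $t=0$ and a very large library we also remove all assumptions on the placement. The constants in (\ref{eq:main2}) are not optimized, and for small systems (\ref{eq:main1}) is the more useful statement.

The closest earlier results on key size concern a single group of receivers and no shares. Fiat and Naor \cite{FN} give any proper subset of the users a key hidden from any one outsider, using storage $K-1$. Blundo et al.\ \cite{Blu} show that groups of size $g$ need storage $g$. Sun \cite{Sun} proves the same threshold for sending one message to such a group at minimum bandwidth. These results correspond to $t=0$, $N=2$ in (\ref{eq:main1}). With more files, the keys of many disjoint groups must be hidden \emph{jointly}, and (\ref{eq:main2}) shows that linear storage is then no longer enough. We know of no earlier superlinear bound for this problem, and of no earlier perfectly secretive scheme with the full saving of \cite{YMA} for general $t$.

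Section \ref{sec:model} gives the model and the idea of the paper. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:scheme} presents the scheme and the result for arbitrary placement.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$ and drop the braces around singletons in $B\cup k$ and $B\backslash k$. We set $\binom{n}{m}=0$ unless $0\leq m\leq n$. All random variables are finite. Entropies and sizes are measured in units of one file.

\section{Secretive Coded Caching with Arbitrary Keys}
\label{sec:model}
The server holds $N\geq2$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. User $k\in[K]$ stores $Z_k$, of size $M$, before the demands are known. Given the public demand vector $\bd\in[N]^K$, the server broadcasts $X_{\bd}$, of size $R_{\bd}$. As in \cite{RPKP,SCK}, a scheme is \emph{secretive} if
\begin{equation}
\label{eq:sec}
H(W_{d_k}|X_{\bd},Z_k)=0,\qquad I(W_{[N]\backslash d_k};X_{\bd},Z_k)=0\qquad\text{for all }\bd,k.
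\end{equation}
The number of distinct demands is $N_e(\bd)$. The users who demand a given file form a \emph{class}, and one user of each class is chosen as its \emph{leader}.

Fix $0\leq t\leq K-2$, and put $\sigma=1/\binom{K-1}{t}$ and $\mu=t/(K-t)$. The placement of \cite{RPKP} encodes each file $W_j$, independently of the others, into shares $S_j=(S_j^B:B\subseteq[K],|B|=t)$ of size $\sigma$ each. All the shares together determine $W_j$, while any $\binom{K-1}{t-1}$ of them are independent of it. User $k$ caches $C_{k,j}=(S_j^B:k\in B)$, of size $\mu$, for every $j$. We write $C_k=(C_{k,j})_{j\in[N]}$. The shares of $W_j$ that user $k$ lacks have total size one. For this secret sharing scheme,
\begin{equation}
\label{eq:shares}
\text{the shares are independent and uniform, and $S_j$ and $(W_j,C_{k,j})$ determine each other.}
\end{equation}
For $t=0$ the only share is the file itself, and nobody caches it.

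For each $(t+1)$-set $A$ let $Y_A=\sum_{x\in A}S_{d_x}^{A\backslash x}$, with bitwise addition. User $k$ recovers $S_{d_k}$ linearly from $C_k$ and the $Y_A$ with $k\in A$. The scheme of \cite{RPKP}, which we call $SCC_{keys}$ as in \cite{SCK}, sends every $Y_A$ under its own key, at rate $K/(t+1)$. By \cite[Lemma 1]{YMA}, every $Y_A$ is a sum of signals $Y_{A'}$ whose sets $A'$ contain a leader. We call the broadcast of just these signals the \emph{keyless delivery}. For $N_e(\bd)=n$ its rate is
\[
r(n)=\sigma\left[\binom{K}{t+1}-\binom{K-n}{t+1}\right]=\sigma\sum_{i=1}^n\binom{K-i}{t}.
\]

\begin{definition}[Share-based and fully saving schemes]
A scheme is \emph{share-based} if $Z_k=(C_k,T_k)$, where the keys $T=(T_1,\dots,T_K)$ have any joint distribution and are independent of the shares. The broadcast may be any randomized function of the shares and keys. The \emph{key size} is $\max_kH(T_k)$. A secretive share-based scheme is \emph{fully saving} if $R_{\bd}=r(N_e(\bd))$ for every $\bd$. We denote by $\kappa^*$ the infimum of the key sizes of fully saving schemes, over all $F$.
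\end{definition}

When $\bd$ is fixed, we write $X=X_{\bd}$ and $n=N_e(\bd)$, number the demanded files $1,\dots,n$, and denote their classes by $E_1,\dots,E_n$. The shares of all the remaining files are collected in $S_0$. The first lemma is the converse argument of \cite{WTP,YMA}, together with its equality case.

\begin{lemma}
\label{lem:tight}
If all users of a share-based scheme can decode under $\bd$, then $R_{\bd}\geq r(n)$. If equality holds, then $X$ is a function of the shares and keys, and for each $k$ it is independent of $(T,S_0,C_k)$.
\end{lemma}
\begin{IEEEproof}
Renumber the files so that $d_k=1$, and take $u_i\in E_i$ with $u_1=k$. For $i\leq n$ let $\Gamma_i=(T,S_0,\dots,S_{i-1},C_{u_1},\dots,C_{u_i})$. Let $\Gamma_{n+1}$ consist of $T$ and all shares. By (\ref{eq:shares}), $(X,\Gamma_i)$ determines $S_i$. Hence
\[
H(X|\Gamma_i)=H(S_i|\Gamma_i)+H(X|\Gamma_i,S_i)\geq\sigma\binom{K-i}{t}+H(X|\Gamma_{i+1}).
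\]
Summing gives $R_{\bd}\geq H(X)\geq H(X|\Gamma_1)\geq r(n)+H(X|\Gamma_{n+1})$, and all the claims follow.
\end{IEEEproof}

\subsection{Why more key is needed}
Let $X$ be the keyless delivery. Given $C_k$, it is a function of the files, and it has entropy $r(n)$ by Lemma \ref{lem:tight}. Given also the files $W_{[N]\backslash d_k}$, it has entropy one. Every user therefore learns exactly $r(n)-1$ files' worth of information about the files it did not demand. The worst case is
\begin{equation}
\label{eq:Lambda}
\Lambda=r(\min\{N,K\})-1.
\end{equation}
Thus $\Lambda=\frac{K-1-t}{K-1}$ for $N=2$, and $\Lambda=\frac{K}{t+1}-1$ for $N\geq K$. In all cases
\begin{equation}
\label{eq:Lbounds}
0<\Lambda\leq\min\Big\{N-1,\ \frac{K}{t+1}-1\Big\},\qquad\text{and so}\quad\mu\leq1/\Lambda.
\end{equation}

\begin{example}
\label{ex:leak}
Take $N=K=4$, $t=2$ and $\bd=(1,1,1,2)$. The scheme $SCC_{common}$ of \cite{SCK} adds a key to $Y_A$ only when the users of $A$ demand two files, with multiplicities $t$ and $1$. So it sends $Y_{123}=S_1^{23}+S_1^{13}+S_1^{12}$ in the clear. Given $C_4$, this signal is uniform, and by (\ref{eq:shares}) it is a function of $W_1$. User $4$ thus learns $F/3$ bits about $W_1$. Hence $SCC_{common}$ does not satisfy (\ref{eq:sec}), contrary to \cite[Theorem 2]{SCK}.
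\end{example}

A broadcast of rate $r(n)$ is independent of the keys, so it cannot be used to agree on a new key. We will see that the members of a class must then share a key already, whatever the class turns out to be. To supply such keys, we give each key symbol to all but about $y$ random users. For $m$ classes of equal size, the symbol is likely to be held by some whole class when $y\leq m\ln m$. A user must store about $K/y$ such symbols for each one that it lacks. The $m$th file of hidden key thus costs about $K/(m\ln m)$, and summing over $m$ suggests (\ref{eq:main2}). The next two sections prove that this count is right.

\section{Lower Bounds on the Key Size of Fully Saving Schemes}
\label{sec:lower}
We first extract common keys from an arbitrary delivery, using the common part of G\'acs and K\"orner \cite{GK}.

\begin{definition}[Common key]
For nonempty $E\subseteq[K]$, let $U_E$ be the finest function of $T$ that is, with probability one, a function of $T_k$ for each $k\in E$.
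\end{definition}

If $\emptyset\neq E'\subseteq E$, then $U_E$ is a function of $U_{E'}$. In Lemmas \ref{lem:common}--\ref{lem:two} we fix a secretive share-based scheme and a demand vector with $R_{\bd}=r(n)$. We write $V=(X,S_0)$.

\begin{lemma}
\label{lem:common}
(a) Let $O$ be a possibly empty set of shares of demanded files, each cached by every user of $E_j$. Then $H(S_j|V,O,U_{E_j})=H(S_j|V,O,T)$.

(b) For every user $k$ and every $J\subseteq[n]\backslash d_k$, the tuple $S_J=(S_j)_{j\in J}$ is independent of $(V,T_k,C_{k,d_k})$.
\end{lemma}
\begin{IEEEproof}
Let $C_k'$ consist of the shares of demanded files cached by user $k$. By Lemma \ref{lem:tight}, the variables $X$, $S_0$, $T$ and the individual shares in $C_k'$ are mutually independent.

(a) For a value $\tau$ of $T$, let $P_\tau$ be the map that sends each value $(v,o)$ of $(V,O)$ to the law of $S_j$ given $(V,O,T)=(v,o,\tau)$. It is defined on all such $(v,o)$, because $(V,O)$ is independent of $T$. Take any $k\in E_j$. Then $S_j$ is a function of $(V,C_k',T_k)$, and the shares of $C_k'$ outside $O$ are uniform given $(V,O,T)$. So $P_\tau$ depends only on $\tau_k$. This holds for each $k\in E_j$, so $P_T$ is a function of $U_{E_j}$. The law of $S_j$ given $(V,O,T)$ is therefore a function of $(V,O,U_{E_j})$, which proves (a).

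(b) The cached shares $(C_{k,j})_{j\in J}$ are independent of $(V,T_k,C_{k,d_k})$. By (\ref{eq:sec}), $W_J$ is independent of $(X,T_k,C_k)$ taken together with the files that nobody demands. By (\ref{eq:shares}), these variables determine $S_0$. So $W_J$ is independent of $(V,T_k,C_k)$. The chain rule now gives $H(S_J|V,T_k,C_{k,d_k})=|J|\mu+|J|=H(S_J)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:many}
For every user $k$ and every $J\subseteq[n]\backslash d_k$,
\[
H\big((U_{E_j})_{j\in J}\,\big|\,T_k\big)\geq|J|\big(1-(n-1)\mu\big).
\]
\end{lemma}
\begin{IEEEproof}
A user of $E_j$ computes $S_j$ from $V$, its key, and cached shares of total size $n\mu$. By Lemma \ref{lem:common}(a), $H(S_j|V,U_{E_j})=H(S_j|V,T)\leq n\mu$. Using Lemma \ref{lem:common}(b), the left side of the claim is at least
\[
I\big(S_J;(U_{E_j})_{j\in J}\,\big|\,V,T_k\big)\geq H(S_J)-\sum_{j\in J}H(S_j|V,U_{E_j})\geq|J|(1+\mu-n\mu).
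\]
\end{IEEEproof}

For two classes, a finer argument shows that the hidden common key is as large as the entire leakage of the keyless delivery.

\begin{lemma}
\label{lem:two}
If $n=2$ and $k\in E_2$, then $H(U_{E_1}|T_k)\geq r(2)-1=\frac{K-1-t}{K-1}$.
\end{lemma}
\begin{IEEEproof}
For a family $\cA$ of $t$-sets, let $S_2^{\cA}=(S_2^B)_{B\in\cA}$ and
\[
\rho(\cA)=H(X|T,S_0,S_1,S_2^{\cA^c}).
\]
Clearly $\rho$ is monotone. Since $X$ is a function of the shares and keys,
\[
\rho(\cA)=I(X;S_2^{\cA}|T,S_0,S_1,S_2^{\cA^c})=\sigma|\cA|-H(S_2|V,T,S_1)+H(S_2^{\cA^c}|V,T,S_1).
\]
Hence $\rho$ is submodular and $\rho(\cA)\leq\sigma|\cA|$.

Let $\cA_i$ be the family of $t$-sets that avoid user $i$, and take $i\in E_1$. Since user $i$ decodes $S_1$, Lemma \ref{lem:tight} gives
\[
\rho(\cA_i)=H(X|T,S_0,C_i)-H(S_1|T,S_0,C_i)=r(2)-1.
\]
Since user $k$ decodes $S_2$, we also have $\rho(\cA_i\cap\cA_k)=\sigma\binom{K-2}{t}=r(2)-1$. By submodularity, adding $\cA_i$ to a family that contains $\cA_i\cap\cA_k$ does not increase $\rho$. Put $\cA=\bigcup_{i\in E_1}\cA_i$. It follows that
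\[
\rho(\cA)=\rho(\cA\cap\cA_k)\leq\sigma|\cA\cap\cA_k|=1-\theta,\qquad\text{where }\theta=\sigma|\cA_k\backslash\cA|.
\]

The shares $O=S_2^{\cA^c}$ are cached by every user of $E_1$. Those that user $k$ lacks have total size $\theta$. So Lemma \ref{lem:common}(b) gives
\[
H(S_1|V,O,T_k)\geq H(S_1|V,C_{k,2},T_k)-\theta=H(S_1)-\theta.
\]
On the other hand, Lemmas \ref{lem:common}(a) and \ref{lem:tight} give
\[
H(S_1|V,O,U_{E_1})=H(S_1)-I(S_1;X|T,S_0,O)=H(S_1)-r(2)+\rho(\cA).
\]
Subtracting, $H(U_{E_1}|T_k)\geq I(S_1;U_{E_1}|V,O,T_k)\geq r(2)-\theta-\rho(\cA)\geq r(2)-1$.
\end{IEEEproof}

The next lemma is an entropy inequality that makes no reference to caching. Its proof sorts the key material by how widely it is known, through a maximization with a varying price. This device is in the spirit of principal partitions of submodular functions \cite{Fuj}.

\begin{lemma}
\label{lem:loglog}
Let $0<\Lambda\leq K-1$. Let $T_1,\dots,T_K$ and $U_E$, $\emptyset\neq E\subseteq[K]$, be any random variables such that $U_E$ is a function of $T_k$ for each $k\in E$, and of $U_{E'}$ for each nonempty $E'\subseteq E$. Suppose that
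\begin{equation}
\label{eq:hyp}
H(U_{E_1},\dots,U_{E_m}|T_k)\geq m(1-m/\Lambda)
\end{equation}
for all $k$, all $1\leq m\leq\Lambda$, and all disjoint nonempty $E_1,\dots,E_m\subseteq[K]\backslash k$. Then
\[
\max_kH(T_k)\geq K\big(\ln\ln(\Lambda+e)-10\big).
\]
The same holds if all entropies are conditioned on one further random variable.
\end{lemma}
\begin{IEEEproof}
The proof is unchanged by a further conditioning, so we omit it. We may assume $\Lambda\geq42$, since the bound is negative otherwise. For a function $\Theta$ of $(T_1,\dots,T_K)$ and $a\in[K]$, define
\[
D(\Theta)=\frac1K\sum_{k}H(\Theta|T_k),\qquad\Psi(a)=\max_\Theta\big[H(\Theta)-aD(\Theta)\big].
\]
There are finitely many $\Theta$ up to relabelling. The function $\Psi$ is nonnegative and nonincreasing, and
\[
\Psi(1)=\max_\Theta\frac1K\sum_kI(\Theta;T_k)\leq\max_kH(T_k).
\]
Choose $a^*\in[K]$ to maximize $\Psi(a)+K\ln a$. Comparing $a^*$ with $K$ and with $i$ gives
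\begin{gather}
\Psi(a^*)\geq K\ln(K/a^*)\geq\sum_{a=a^*+1}^K K/a,\label{eq:tail}\\
\Psi(i)-\Psi(a)\leq\Psi(i)-\Psi(a^*)\leq K\ln(K/i)\qquad(i\leq a\leq a^*).\label{eq:slow}
\end{gather}
We bound $\Psi(1)$ in three stages. In the first two, fix an integer $a\leq a^*$ such that $y=K/a$ lies in $[21,\Lambda]$. Note that $a\geq2$. Let $\Theta$ attain $\Psi(a)$.

\textit{Stage 1: Given $\Theta$, large sets have little common key.}
Let $h_i$ be the average of $H(U_E|\Theta)$ over all $i$-sets $E$. For $i<K$, let $\delta_i$ be the average of $H(U_E|\Theta,T_k)$ over all $i$-sets $E$ and all $k\notin E$. The sequence $\delta_i$ is nonincreasing. Since $U_{E\cup k}$ is a function of $T_k$ and also of $U_E$,
\[
H(U_E|\Theta,T_k)\leq H(U_E|\Theta,U_{E\cup k})=H(U_E|\Theta)-H(U_{E\cup k}|\Theta).
\]
Thus $\delta_i\leq h_i-h_{i+1}$. For $b\leq a$, use $(\Theta,U_E)$ as a candidate in $\Psi(b)$ and average over the $i$-sets $E$. We obtain
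\[
\Psi(b)\geq H(\Theta)-bD(\Theta)+h_i-b\,\frac{K-i}{K}\,\delta_i\geq\Psi(a)+h_i-b(h_i-h_{i+1}).
\]
In other words,
\begin{equation}
\label{eq:rec}
b\,h_{i+1}-(b-1)h_i\leq\Psi(b)-\Psi(a).
\end{equation}
Take $b=i$ and sum over $i=1,\dots,a$. The left side telescopes, and (\ref{eq:slow}) gives $a\,h_{a+1}\leq K\ln(K^a/a!)\leq aK\ln(ey)$. Taking $b=a$ in (\ref{eq:rec}) gives $h_{i+1}\leq(1-1/a)h_i$. Hence, for an integer $s\geq0$ with $g=(s+2)a<K$,
\begin{equation}
\label{eq:decay}
\delta_g\leq\frac1a\sum_{i=g-a+1}^{g}\delta_i\leq\frac{h_{a+1+sa}}{a}\leq e^{-s}\,y\ln(ey).
\end{equation}

\textit{Stage 2: Much of $\Theta$ is hidden from a typical user.}
Put $u=\ln y>3$, $s=\lceil u+2\ln u\rceil$, $g=(s+2)a$ and $m=\lceil K/g\rceil-1$. We have $u\leq s+2\leq u+4\sqrt u<y$. Hence $m\geq1$, $mg<K$, and
\[
\frac yu-\frac{4y}{u^{3/2}}-1\leq m\leq\frac yu\leq\frac\Lambda u.
\]
By (\ref{eq:decay}), $\delta_g\leq(1+u)/u^2\leq2/u$. The left side of (\ref{eq:hyp}) is at most $H(\Theta|T_k)+\sum_jH(U_{E_j}|\Theta,T_k)$. Average this over $k$ and over all choices of $m$ disjoint $g$-sets that avoid $k$. The result is $m(1-1/u)\leq D(\Theta)+m\delta_g$. Using $\Theta$ as a candidate in $\Psi(a-1)$, we conclude that
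\begin{equation}
\label{eq:step}
\Psi(a-1)-\Psi(a)\geq D(\Theta)\geq m-\frac{3m}{u}\geq\varphi(y),\qquad\varphi(y)=\frac{y}{\ln y}-\frac{7y}{(\ln y)^{3/2}}.
\end{equation}
The last inequality uses $1\leq y/u^{3/2}$ and $3/\sqrt u\leq2$.

\textit{Stage 3: Summation.}
Let $a$ run over the integers from $a_1=\lceil K/\Lambda\rceil\leq2K/\Lambda$ up to $K/21$. For $a\leq a^*$ use (\ref{eq:step}). For $a>a^*$ use (\ref{eq:tail}) and $\varphi(y)\leq y$. The remaining differences of $\Psi$ are nonnegative, so $\Psi(1)\geq\sum_a\varphi(K/a)$. Both $y/\ln y$ and $y/(\ln y)^{3/2}$ increase for $y\geq21$. Therefore
\[
\frac{\Psi(1)}{K}\geq\int_{a_1}^{K/21}\frac{dx}{x\ln(K/x)}-\int_0^{K/21}\frac{7\,dx}{x\,(\ln(K/x))^{3/2}}
\geq\ln\ln\frac\Lambda2-\ln\ln21-\frac{14}{\sqrt{\ln21}}.
\]
The two constants add up to less than $9.2$. Finally, $\ln\ln(\Lambda+e)-\ln\ln(\Lambda/2)<0.3$ for $\Lambda\geq42$.
\end{IEEEproof}

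We can now prove the main result of this section.

\begin{theorem}
\label{thm:lower}
For $N\geq2$ and $0\leq t\leq K-2$, every fully saving scheme has key size at least
\[
\max\big\{K-1-t,\ K(\ln\ln(\Lambda+e)-10)\big\}.
\]
\end{theorem}
\begin{IEEEproof}
We follow a chain of groups, much as in the single-group bounds of \cite{Blu,Sun}. Since $U_{[g+1]}$ is a function of $U_{[g]}$ and also of $T_{g+1}$,
\begin{equation}
\label{eq:chain}
H(T_1)\geq\sum_{g=1}^{K-1}H(U_{[g]}|U_{[g+1]})\geq\sum_{g=1}^{K-1}H(U_{[g]}|T_{g+1}).
\end{equation}
Apply Lemma \ref{lem:two} to a demand vector with classes $[g]$ and $[K]\backslash[g]$. Each term is at least $\frac{K-1-t}{K-1}$, which gives the first bound.

Next let $E_1,\dots,E_m$ and $k$ be as in (\ref{eq:hyp}). By (\ref{eq:Lbounds}), $m+1\leq N$. So some demand vector has the classes $E_1,\dots,E_m$ and one more class containing all other users. Lemma \ref{lem:many} and $\mu\leq1/\Lambda$ give (\ref{eq:hyp}). The second bound follows from Lemma \ref{lem:loglog}.
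\end{IEEEproof}

\begin{remark}
Even the partial saving stated in \cite{SCK} can require larger keys. Suppose that users $1,\dots,K-j$ demand one file and the others demand $j$ further distinct files. The term $\Delta_t$ of \cite{SCK} is then zero, so the rate stated there is $r(j+1)$. By Lemma \ref{lem:many} and (\ref{eq:chain}), a secretive share-based scheme with these rates has key size at least $\sum_{j=1}^{\min\{N,K\}-1}\max\{0,1-j\mu\}$. For $N=K=10$ and $t=2$ this is $3/2$, whereas \cite{SCK} uses key size one.
\end{remark}

\section{A Secretive Scheme that Saves All Redundant Transmissions}
\label{sec:scheme}
Our scheme, $SCC_{full}$, masks the shares \emph{before} they are combined, so that every linear relation among the transmissions survives. It is specified by rational weights $w(Q)\geq0$, $Q\subseteq[K]$. Let $q>K$ be a power of two large enough for the secret sharing. Each file consists of $f$ symbols of $\mathbb F_q$, where $\sigma f$ and all $w(Q)f$ are integers.
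\begin{itemize}
\item \textit{Placement.} Place the shares as in Section \ref{sec:model}. For each $Q$, give $w(Q)f$ fresh uniform key symbols to all users of $Q$. Let $\xi$ be the column of all key symbols.
\item \textit{Delivery.} Let $S$ be the column of all symbols in the shares of the demanded files. Write the keyless delivery as $GS$, where $G$ has $r(n)f$ rows. Broadcast
\[
X=G(S+\Pi\xi).
\]
Here $\Pi$ is a public matrix that depends on $\bd$. Its entry for a symbol of $S_j^B$ and a key symbol of $Q$ may be nonzero only if $Q\supseteq E_j\cup B$. We call such entries \emph{free}.
\end{itemize}
Keys held by subsets of users, including random subsets, are classical in key distribution \cite{MP,DFFT}. The following lemma tells us which weights suffice here. It chooses $\Pi$ by the polynomial argument familiar from network coding \cite{KM}.

\begin{lemma}
\label{lem:hall}
Let $\ell=\lceil\Lambda\rceil$ and let $w\geq0$ be real weights. Suppose that for all $k$, all $1\leq m\leq\ell$, all disjoint nonempty $E_1,\dots,E_m\subseteq[K]\backslash k$ and all $t$-sets $B_1,\dots,B_m\subseteq[K]\backslash k$,
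\begin{equation}
\label{eq:cover}
\sum\big\{w(Q):\ k\notin Q,\ Q\supseteq E_i\cup B_i\text{ for some }i\big\}\geq\min\{m,\Lambda\}.
\end{equation}
Then $\kappa^*\leq\max_k\sum_{Q\ni k}w(Q)$.
\end{lemma}
\begin{IEEEproof}
After an arbitrarily small increase, the weights are rational. The key size and the rate of $SCC_{full}$ are then as required. User $k$ knows the entries of $\Pi\xi$ that belong to its cached shares and to its demanded file. It can therefore apply the keyless decoder to $S+\Pi\xi$ and remove the masks. It remains to choose $\Pi$, for a fixed $\bd$, so that nothing leaks.

Call a symbol of $S_j^B$ \emph{hidden} from $k$ if $j\neq d_k$ and $k\notin B$. Let $G_k$ consist of the columns of $G$ for these symbols. The decoder of user $k$ applies to the broadcast a linear map of rank $f$ that annihilates $G_k$. Hence $\operatorname{rank}G_k\leq(r(n)-1)f\leq\Lambda f$. Choose a set $\mathcal B$ of hidden symbols whose columns form a basis of the column space of $G_k$.

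Join a symbol of $\mathcal B$ to a key symbol that $k$ lacks whenever their entry in $\Pi$ is free. Let $\emptyset\neq\Sigma\subseteq\mathcal B$ and $m=\lceil|\Sigma|/f\rceil\leq\ell$. A file has at most $f$ hidden symbols, so $\Sigma$ contains symbols of $m$ different files. Apply (\ref{eq:cover}) to their classes and share indices. It shows that $\Sigma$ has at least $f\min\{m,\Lambda\}\geq|\Sigma|$ neighbours. By Hall's theorem, $\mathcal B$ can be matched into the key symbols that $k$ lacks.

Let $\Pi_k$ be the submatrix of $\Pi$ on the hidden symbols and the key symbols that $k$ lacks. Setting the matched entries to one and the others to zero gives
\begin{equation}
\label{eq:rank}
\operatorname{rank}(G_k\Pi_k)=\operatorname{rank}G_k.
\end{equation}
So some minor of $G_k\Pi_k$ of this order is a nonzero polynomial in the free entries (take the constant $1$ if the order is zero). Each free entry occurs in only one column, so the minor has degree at most one in it. The product of these minors over $k$ has degree at most $K<q$ in each variable. It is therefore nonzero at some point over $\mathbb F_q$. With this $\Pi$, (\ref{eq:rank}) holds for all users at once.

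Let $S'$ be the symbols hidden from $k$, and let $\xi'$ be the key symbols that $k$ lacks. Then $X$ is the sum of a function of $(C_k,S_{d_k},T_k)$ and the vector $G_kS'+G_k\Pi_k\xi'$. By (\ref{eq:rank}), this vector is uniform on the column space of $G_k$, whatever the values of the shares and of $T_k$. Also, $(C_k,S_{d_k},T_k)$ is independent of $W_{[N]\backslash d_k}$. This proves (\ref{eq:sec}).
\end{IEEEproof}

Choosing the weights gives our main theorem.

\begin{theorem}
\label{thm:main}
For all $N\geq2$ and $0\leq t\leq K-2$, the least key size $\kappa^*$ of fully saving share-based schemes satisfies (\ref{eq:main1}) and (\ref{eq:main2}). In particular, $\kappa^*=K-1-t$ for $N=2$, and
\[
\kappa^*=K\ln\ln(\Lambda+e)+O(K)\quad\text{uniformly in $N$ and $t$.}
\]
\end{theorem}
\begin{IEEEproof}
The lower bounds are Theorem \ref{thm:lower}. Weight $\Lambda$ on each set of $K-1$ users, which is the key pattern of \cite{FN}, satisfies (\ref{eq:cover}). This proves (\ref{eq:main1}).

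For (\ref{eq:main2}), let $0<y\leq\ell$, $\alpha>0$ and $p=e^{-y/K}$. Define
\[
w_{y,\alpha}(Q)=\frac{\alpha\,p^{-2t}}{1-p}\;p^{|Q|}(1-p)^{K-|Q|}.
\]
By (\ref{eq:Lbounds}), $t\ell\leq K$. So these weights cost each user
\begin{equation}
\label{eq:cost}
\frac{\alpha\,e^{2ty/K}}{e^{y/K}-1}\leq\frac{\alpha K}{y}\,e^{2y/\ell}\leq\alpha K\Big(\frac1y+\frac{e^2-1}{\ell}\Big).
\end{equation}
To find what they contribute to (\ref{eq:cover}), let $Q$ contain each user other than $k$ independently with probability $p$. Let $\nu$ count the $i$ with $E_i\cup B_i\subseteq Q$. The contribution is $\alpha p^{-2t}\Pr(\nu>0)$.

Put $\lambda=\sum_ip^{|E_i|}$. Then $\mathbb E\nu\geq p^t\lambda$, and $\lambda\geq me^{-y/m}$ by convexity. The count $\nu$ is at most the number of $i$ with $E_i\subseteq Q$, and these events are independent. So $\mathbb E\nu^2\leq\lambda+\lambda^2$. Since $\Pr(\nu>0)\geq(\mathbb E\nu)^2/\mathbb E\nu^2$, the contribution is at least
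\begin{equation}
\label{eq:gain}
\frac{\alpha\lambda}{1+\lambda}\geq\frac{\alpha}{1+e^{y/m}/m}.
\end{equation}

Let $j_0\geq1$ be the largest integer with $j_0\ln j_0\leq\ell$. Let $w$ be the sum of
\begin{itemize}
\item weight $3/2$ on each set of $K-1$ users,
\item the weights $w_{\ell,2\ell}$, and
\item the weights $w_{y_j,\alpha_j}$ for $2\leq j\leq j_0$, where $y_j=j\ln j$ and $\alpha_j=1+3/\ln j$.
\end{itemize}
The first item always contributes $3/2$ to (\ref{eq:cover}), which settles $m=1$. If $m>j_0$, then $e^{\ell/m}<m$, and by (\ref{eq:gain}) the second item contributes at least $\ell\geq m$.

Now let $2\leq m\leq j_0$. For $j\leq m$, the $j$th term of the third item contributes at least $\alpha_j(1-\epsilon_j)$, where $\epsilon_j=1/(1+m^{(m-j)/m})\leq1/2$. Moreover,
\[
\sum_{j=2}^m\epsilon_j\leq\frac12+\int_0^\infty\frac{dx}{1+m^{x/m}}=\frac12+\frac{m\ln2}{\ln m}.
\]
The first and third items thus contribute at least
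\[
\frac32+(m-1)-\frac12-\frac{m\ln2}{\ln m}+\frac{3(m-1)}{2\ln m}\geq m.
\]
So (\ref{eq:cover}) holds. By Lemma \ref{lem:hall} and (\ref{eq:cost}),
\[
\frac{\kappa^*}{K}\leq\frac32+2e^2+\sum_{j=2}^{j_0}\frac1{j\ln j}+\sum_{j=2}^{j_0}\frac3{j\ln^2j}+\Big(1+\frac3{\ln2}\Big)(e^2-1)\frac{j_0-1}{\ell}.
\]
Here $j_0-1\leq j_0\ln j_0\leq\ell$, so $j_0<\Lambda+e$. By comparison with integrals, the first sum is at most $\ln\ln(\Lambda+e)+1.1$ and the second is at most $7.5$. The last term is at most $34.1$. The constants total less than $60$.
\end{IEEEproof}

For $t=0$ we have $r(n)=n$, and $SCC_{full}$ sends each demanded file exactly once. With a large enough library, no placement can achieve these rates with substantially less memory.

\begin{theorem}
\label{thm:any}
Let $K\geq2$ and $N\geq K^{K+5}$. Let $M^*$ be the infimum of the cache sizes of all secretive schemes, with arbitrary placement, delivery and file length, such that $R_{\bd}\leq N_e(\bd)$ for every $\bd$. Then
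\[
-10K\;\leq\;M^*-K\ln\ln(K-1+e)\;\leq\;60K.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem \ref{thm:main} with $t=0$ and $\Lambda=K-1$. For the lower bound we may assume $M\leq K^2$, so that $Z=(Z_1,\dots,Z_K)$ has entropy at most $K^3$. The library contains $K^{K+4}$ disjoint groups of $K$ files. The groups are independent, so one of them has mutual information at most $\epsilon=K^{-K-1}$ with $Z$.

For each partition $\cP$ of $[K]$, fix a demand vector with these classes that uses only files of this group. Let $X_{\cP}$ be its broadcast and $W_{\cP}$ its tuple of demanded files. Since $(X_{\cP},Z)$ determines $W_{\cP}$,
\[
I(X_{\cP};Z)\leq|\cP|-H(W_{\cP}|Z)=I(W_{\cP};Z)\leq\epsilon.
\]
As in the copy construction of \cite{ZY}, replace the pairs $(X_{\cP},W_{\cP})$ by pairs that are conditionally independent given $Z$, each keeping its joint law with $Z$. Let $\boldsymbol X$ collect all the broadcasts. There are at most $K^K$ partitions, so $I(\boldsymbol X;Z)\leq\sum_{\cP}I(X_{\cP};Z)\leq1/K$.

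Put $T_k=(Z_k,\boldsymbol X)$. Let $U_E$ collect, over all $\cP$, the copy of the file demanded by the class that contains $E$, whenever there is such a class. These variables have the functional relations required in Lemma \ref{lem:loglog}.

Given $E_1,\dots,E_m$ and $k$ as in (\ref{eq:hyp}), let $\cP$ consist of these sets and the set of remaining users. Let $W'$ be the part of $W_{\cP}$ demanded by $E_1,\dots,E_m$, and let $\boldsymbol X'$ be the broadcasts other than $X_{\cP}$. By (\ref{eq:sec}) and conditional independence,
\[
H(W'|Z_k,\boldsymbol X)\geq H(W'|Z_k,X_{\cP})-I(\boldsymbol X';Z,X_{\cP},W_{\cP})=m-I(\boldsymbol X';Z)\geq m-\frac1K.
\]
Thus (\ref{eq:hyp}) holds with $\Lambda=K-1$, conditionally on $\boldsymbol X$. Since $H(T_k|\boldsymbol X)\leq M$, Lemma \ref{lem:loglog} completes the proof.
\end{IEEEproof}

\begin{remark}
The case $t=0$ also answers a question about key predistribution. Suppose that, for any partition of the users, every block must compute a uniform unit-size key without communication. Suppose also that the keys of the blocks not containing a user must be jointly uniform given that user's storage. For long keys, the least storage is $K\ln\ln K+O(K)$. Indeed, the masks $\Pi\xi$ are such keys by (\ref{eq:rank}), and the common parts $U_E$ of any such system satisfy (\ref{eq:hyp}) with $\Lambda=K-1$.
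\end{remark}

The cache size of $SCC_{full}$ is $Nt/(K-t)$ plus a key size that stops growing at $N=K$. For fixed $K$ and $t\geq1$, the extra keys are therefore a vanishing fraction of the cache as the library grows.

\begin{example}
Take $K=10$, $t=2$ and $\bd=(1,1,1,1,1,2,2,2,2,3)$, as in \cite[Example 2]{SCK}, with any $N\geq10$. The scheme $SCC_{keys}$ makes $120$ transmissions and $SCC_{common}$ makes $115$. The scheme $SCC_{full}$ makes $85$ with zero leakage, and by Lemma \ref{lem:tight} no share-based scheme can make fewer. Here $\Lambda=7/3$, so $7\leq\kappa^*\leq21$.

For $N=1000$, a cache of size $M=271$ therefore gives rate $85/36\approx2.36$ for every demand vector with three distinct files, and rate $10/3$ in the worst case. At the same cache size, $SCC_{keys}$ with memory sharing has rate about $3.24$ in both cases.
\end{example}

\end{document}
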